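# A Counting Proof of the Regret Bounds for Beat the Winner Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the *Beat the Winner Reset* algorithm of Kolpaczki, Bengs and Hüllermeier for dueling bandits with $K$ arms, time horizon $T$, $M$ stationary segments, and minimal gap $\Delta$. Their main theorem bounds its expected binary weak regret by $21KM\log(K+T)/\Delta^2$, building on a stationary bound of $20K\log K/\Delta^2$. We derive both bounds from a single count of the rounds lost by the Condorcet winner. A weighted number $U$ of these rounds controls the regret on every sample path and satisfies $\mathbb E[U]\le (M+\mathbb E[U])/4$. The proof needs no hitting-time estimate and no renewal argument. The algorithm, its parameters and the assumptions are unchanged, and both constants drop to $8/3$.

## 1 Introduction

In a *multi-armed bandit* problem, a learner has to find the best of $K$ options, called *arms*, while paying for each poor choice made along the way. In the *dueling bandits* variant (Yue & Joachims, 2009), it selects two arms at a time and sees only which of them wins a noisy comparison. The role of the best arm is taken by the *Condorcet winner* (CW), which beats each rival with probability above $1/2$. Under *weak regret* (Yue et al., 2012), a comparison is free whenever the CW takes part in it. The learner can therefore keep its favorite in play and use the second position for testing.

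This is especially useful when preferences are *non-stationary*, because the testing never has to stop. The *Beat the Winner Reset* algorithm (BtWR) of Kolpaczki et al. (2022) lets an incumbent face the other arms in turn. Its rounds grow longer while the incumbent keeps winning and return to their initial length when it loses. The resets are what makes the analysis delicate: short rounds are unreliable, so every mistake creates new opportunities for mistakes.

### 1.1 Our Contributions

We give a simpler proof of the main result of Kolpaczki et al. (2022), their Theorem 3.6, together with its stationary counterpart, their Theorem 3.3. Their results on other algorithms and their lower bound are independent of these theorems and are not treated here.

The original proof follows the CW in and out of the incumbent position. It bounds the time needed to gain that position through the second moment of a geometric variable. It bounds the probability of losing the position by Hoeffding's inequality and a union bound, and then sums over a random number of excursions using a second geometric variable. For the non-stationary case, the analysis is repeated with an arbitrary initial counter, and rounds that cross a changepoint are estimated separately.

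We never ask when the CW becomes the incumbent. Regret arises only while the CW sits in the queue, and the length of such a stay has a deterministic bound. It is therefore enough to count the defeats that send it there, whether as incumbent or as challenger. Each winning streak contributes at most $1/4$ to the expected weighted count, and each new streak requires a defeat or a new segment. This gives one linear inequality for the whole time horizon, from which both theorems follow (Section 3).

### 1.2 Related Work

Winner Stays (Chen & Frazier, 2017) and Beat the Winner (Peköz et al., 2020) have bounded expected weak regret in the stationary setting, and BtWR is derived from the latter. Saad et al. (2024) and Wang & Ding (2026) obtain stationary bounds linear in $K$ for different algorithms. For strong regret under changing preferences, see Gupta & Saha (2021), Buening & Saha (2023), and Suk & Agarwal (2023).

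The closest work is the analysis of Kolpaczki et al. (2022), which is the only earlier proof of the BtWR bounds known to us. We retain three of its observations: a round can be read as a sequence of coin tosses, the queue limits how long an arm is left out, and the error probabilities form a telescoping series. To our recollection, regret is already charged to the rounds lost by the best arm in the analysis of Beat the Winner (Peköz et al., 2020), where there are no resets. Our estimate for a single round is the textbook bound for a majority vote (e.g., Sipser, 2012), which we prove in place. Bounding a quantity by a fraction of itself is also a familiar device (e.g., Zimmert & Seldin, 2021). What we add is the weighted count over streaks, which handles resets and changepoints together.

## 2 Problem Formulation

There are $K$ arms $a_1,\dots,a_K$. The time steps $1,\dots,T$ are partitioned into consecutive intervals $S_1,\dots,S_M$, called *segments*, which are fixed in advance and hidden from the learner. At each $t\in S_m$ the learner plays a pair $(a_i,a_j)$. Given the past, $a_i$ wins this duel with probability $p^{(m)}_{i,j}=1-p^{(m)}_{j,i}$. Every segment has a CW $a_{m^*}$, and $\Delta\in(0,1/2]$ satisfies

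$$p^{(m)}_{m^*,j}\ge \tfrac12+\Delta\qquad\text{for all } m \text{ and all } j\neq m^*.$$

Kolpaczki et al. (2022) take the largest such $\Delta$, but any valid value will do.

The *cumulative binary weak regret* $R^{\bar{\mathrm W}}(T)$ is the number of time steps at which the CW of the current segment is not played. BtWR always plays two distinct arms and so has no regret for $K=2$. We assume $K\ge3$ from now on. Logarithms are natural.

## 3 Beat the Winner Reset

We recall BtWR in Algorithm 1. Its thresholds are those of the original theorems (where $\delta=1/e$):

$$\ell_c=\left\lceil \frac{\log\big(e^2c(c+1)\big)}{4\Delta^2}-\frac12\right\rceil. \tag{1}$$

> **Algorithm 1: BtWR** (Kolpaczki et al., 2022)
>
> Pick a random *incumbent*, place the other arms in a first-in-first-out queue in random order, and set the *counter* $c\leftarrow1$. Repeat the following *round* until time runs out.
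>
> 1. Remove the first arm from the queue. It is the *challenger*.
> 2. Play the incumbent against the challenger until one of them has won $\ell_c$ duels in this round.
> 3. Append the loser to the queue. If the incumbent won, set $c\leftarrow c+1$. Otherwise, make the challenger the incumbent and set $c\leftarrow1$.

**BtWR Regret Analysis.** We treat the stationary and non-stationary cases together, with all proofs given in Appendix A.

Call a round a *contest* if one of its two arms is the CW of the segment in which it starts. A contest is an *upset* if it ends within that same segment and the CW loses it. The first lemma shows that rounds are short and upsets are rare.

**Lemma 3.1.** *A round with counter $c$ lasts at most $\log(e(c+1))/\Delta^2$ time steps. Given the history up to its start, a contest with counter $c$ is an upset with probability at most*

$$\varepsilon_c:=\frac{1}{8c(c+1)}.$$

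The cost of an upset depends on the counter it leaves behind. We therefore define the *weight* $w$ of a contest as the value the counter would take if the CW lost. Thus $w=1$ if the CW is the incumbent, and $w=c+1$ if it is the challenger. Let $U$ be the total weight of all upsets, and put

$$f(c):=\frac{2K}{\Delta^2}\log(K+c-1).$$

The next lemma reduces the regret to $U$ and involves no probability.

**Lemma 3.2.** *On every sample path,* $R^{\bar{\mathrm W}}(T)\le (1+U)f(1)+(M-1)f(T)$.

It remains to bound $U$, which we do by comparing it with the number of winning streaks.

**Lemma 3.3.** $\mathbb E[U]\le M/3$.

Substituting this into Lemma 3.2 gives both regret bounds.

**Theorem 3.4.** *The expected cumulative binary weak regret of BtWR satisfies*

$$\mathbb E\big[R^{\bar{\mathrm W}}(T)\big]\le \frac{8KM}{3\Delta^2}\log(K+T).$$

*If $M=1$, then for every $T$,*

$$\mathbb E\big[R^{\bar{\mathrm W}}(T)\big]\le \frac{8K\log K}{3\Delta^2}.$$

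These are Theorems 3.6 and 3.3 of Kolpaczki et al. (2022), with $8/3$ in place of $21$ and $20$. As there, the algorithm knows neither $M$ nor $T$, segments may be arbitrarily short, and preferences among the suboptimal arms are unrestricted.

## 4 Conclusion

We proved the stationary and non-stationary guarantees for BtWR by charging its regret to the defeats of the Condorcet winner. The count also shows where the dependence on $T$ comes from. Mistakes within segments cost $\mathcal O(KM\log K/\Delta^2)$ in expectation, whatever the horizon. The factor $\log(K+T)$ is paid for at most one stay in the queue after each changepoint.

## A BtWR Regret Analysis

**Lemma 3.1.** *A round with counter $c$ lasts at most $\log(e(c+1))/\Delta^2$ time steps. Given the history up to its start, a contest with counter $c$ is an upset with probability at most $\varepsilon_c$.*

*Proof.* Write $\ell=\ell_c$. From (1) and $\Delta\le1/2$ we get

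$$2\ell-1\le\frac{\log(e^2c(c+1))}{2\Delta^2}\le\frac{\log(e(c+1))}{\Delta^2}
\qquad\text{and}\qquad
4\Delta^2\ell\ge\log(c(c+1))+\frac32 .$$

A round has at most $2\ell-1$ duels, which proves the first claim.

In a contest, let $p\ge 1/2+\Delta$ be the probability that the CW wins a duel within the segment. Generate these duels from $2\ell-1$ independent tosses of a coin with heads probability $p$, discarding unused tosses. An upset requires a majority of tails. By symmetry, $4^{\ell-1}$ of the $2^{2\ell-1}$ sequences have such a majority, and each has probability at most $p^{\ell-1}(1-p)^\ell$. The probability of an upset is therefore at most

$$\frac{\big(4p(1-p)\big)^\ell}{4p}\le\frac{(1-4\Delta^2)^\ell}{2}\le\frac{e^{-4\Delta^2\ell}}{2}\le\frac{e^{-3/2}}{2c(c+1)}\le\varepsilon_c,$$

where the last step uses $e^{3/2}>4$. ∎

**Lemma 3.2.** *On every sample path,* $R^{\bar{\mathrm W}}(T)\le (1+U)f(1)+(M-1)f(T)$.

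*Proof.* A *wait* is a maximal interval of time steps within one segment during which that segment's CW is in the queue. The regret is the total length of all waits.

During a round the queue holds $K-2$ arms, and it advances by one place per round. Hence a wait meets at most $K-2$ rounds. If the counter is $c$ at its first time step, then the counter is at most $c+K-3$ throughout. By Lemma 3.1 and $e<K$, the length of the wait is at most

$$\frac{K-2}{\Delta^2}\log\big(e(K+c-2)\big)\le f(c).$$

Consider a wait that does not begin at the first time step of its segment. It directly follows a round lost by that segment's CW. This round is an upset unless it started in an earlier segment, in which case the wait is the first one of its segment. So every wait is of at least one of three kinds.

- It begins at $t=1$. Its length is at most $f(1)$.
- It is the first wait of one of $S_2,\dots,S_M$. Its length is at most $f(T)$, because no round has a counter above $T$.
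- It directly follows an upset of some weight $w$. Its length is at most $f(w)\le wf(1)$, because $K+w-1\le K^w$.

The three kinds contribute at most $f(1)$, $(M-1)f(T)$ and $Uf(1)$, respectively. ∎

**Lemma 3.3.** $\mathbb E[U]\le M/3$.

*Proof.* Let $H$ be the sum of $w\varepsilon_c$ over all contests, where $w$ and $c$ are the weight and the counter of the contest. The history before time $t$ determines whether a contest starts at $t$, and also its weight and counter. Applying Lemma 3.1 at each $t=1,\dots,T$ and summing gives $\mathbb E[U]\le\mathbb E[H]$.

List the contests starting in each segment in chronological order, and cut each list after every upset. Call the nonempty pieces *streaks*. Since weights are at least $1$, there are at most $M+U$ streaks.

A contest that is not the last of its streak ends within the segment and is not an upset. The CW thus wins it and is the incumbent of the next round, which is the next contest of the streak. So only the first contest of a streak can have the CW as challenger, in which case it contributes $(c+1)\varepsilon_c=1/(8c)\le1/8$ to $H$. The contests of the streak with the CW as incumbent have weight $1$ and strictly increasing counters, so together they contribute at most

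$$\sum_{c\ge1}\varepsilon_c=\frac18\sum_{c\ge1}\Big(\frac1c-\frac1{c+1}\Big)=\frac18 .$$

Each streak therefore contributes at most $1/4$ to $H$, and

$$\mathbb E[U]\le\mathbb E[H]\le\frac{M+\mathbb E[U]}{4}.$$

As $U\le T(T+1)$, its expectation is finite, and rearranging proves the claim. ∎

**Proof of Theorem 3.4.** Lemmas 3.2 and 3.3 give

$$\mathbb E\big[R^{\bar{\mathrm W}}(T)\big]\le\Big(1+\frac M3\Big)f(1)+(M-1)f(T).$$

For $M=1$, the right-hand side equals $\frac43f(1)=\frac{8K\log K}{3\Delta^2}$. In general, since $f(1)\le f(T)$, it is at most $\frac43Mf(T)\le\frac{8KM}{3\Delta^2}\log(K+T)$. ∎
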